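# Sharp Efficiency Limits of Generalized Score Matching for Conway–Maxwell–Poisson Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized score matching fits Conway–Maxwell–Poisson regression without its normalizing constant. This paper determines how much precision such a method must give up. We consider all smooth losses whose divergence is a sum of Bregman terms on windows of $m+1$ consecutive counts, subject to a mild growth condition. A loss is judged by its largest asymptotic variance relative to maximum likelihood, over all finite designs, regression coefficients, contrasts and dispersions $\nu\in[\epsilon,1]$. For the loss of Xu, Scealy, Wood and Zou (2022) this ratio is infinite. The best possible ratio is of order $\epsilon^{-1/2}$ for $m=1$, and of order $\epsilon^{-(\sqrt{41}-1)/16}$ for every fixed $m\ge2$. Both orders are attained by explicit losses tuned to $\epsilon$. Thus second differences improve the worst-case order, higher differences do not, and no loss in the class has bounded variance inflation over all overdispersed models.

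## 1 Introduction

Conway–Maxwell–Poisson (CMP) regression is a standard model for dispersed counts (Sellers and Shmueli, 2010). Its likelihood contains a different infinite series for each covariate value. Building on score matching (Hyvärinen, 2005, 2007; Lyu, 2009), Xu et al. (2022) removed these series by matching the ratios of neighbouring probabilities. They derived a sandwich covariance for their estimator under a fixed design and applied it to overdispersed publication counts.

Their construction leaves several choices open. One may transform the ratios differently, weight the counts, or compare more than two neighbouring probabilities. The resulting losses are the additive local scoring rules of Dawid et al. (2012), whose divergences were studied by Kanamori and Takenouchi (2017). The discrete Fisher divergence of Matsubara et al. (2024) is another member. For the Poisson model, one of these losses reproduces maximum likelihood exactly (Dawid et al., 2012, Example 4.1). It is therefore natural to ask how close the class can come once the dispersion is unknown.

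Earlier work on efficiency mainly analyses a given loss. Marlin and de Freitas (2011) compare ratio matching with pseudolikelihood, and Koehler et al. (2023) relate the efficiency of score matching to isoperimetry. Closest to our question, Nagai and Yano (2026) characterize when a given Bregman-type score is exactly efficient for identically distributed data. Bolin and Wallin (2023) show that a scoring rule may weight observations of different scales unequally, which is the effect that our lower bound exploits. Fischer (2025) and Kume and Walker (2026) use Stein estimating equations, which need not come from a loss. To our knowledge, no bound was previously known for the best loss in the class in CMP regression.

We make three contributions: (i) a lower bound on the worst-case variance inflation of every smooth additive loss of fixed range, under a growth condition; (ii) a simple nearest-neighbour loss that has the optimal order among nearest-neighbour losses; and (iii) a second-difference loss that has the optimal order among losses of any fixed range.

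Section 2 sets out the model and the losses. Section 3 states the results, and Section 4 discusses their scope. All proofs are collected in the Appendix.

## 2 CMP Regression and Matching Losses

For $\eta\in\mathbb R$ and $\nu>0$, let
$$p_{\eta,\nu}(y)=\frac{e^{\eta y}}{Z(\eta,\nu)\,(y!)^{\nu}},\qquad y=0,1,2,\dots$$
The responses are independent, $y_i$ has law $p_{\eta_i,\nu}$ with $\eta_i=\mathbf x_i^\top\boldsymbol\beta$, and $\boldsymbol\theta=(\boldsymbol\beta^\top,\nu)^\top$ is unknown. The value $\nu=1$ gives Poisson regression, and smaller values give overdispersion.

Fix $m\ge1$ and write $p_{[y]}=(p(y),\dots,p(y+m))^\top$. A *matching loss of range $m$* is a function
$$\rho(y,p)=-\sum_{j=0}^{\min(m,y)}\partial_jh_{y-j}(p_{[y-j]}),$$
where $h_0,h_1,\dots$ are functions on $(0,\infty)^{m+1}$, with arguments indexed by $0,\dots,m$, that satisfy two conditions.

**(C1)** Each $h_y$ is four times continuously differentiable, convex and positively homogeneous of degree one.

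**(C2)** On each compact set of parameters, $\nabla h_y((p_{\eta,\nu})_{[y]})$ and its derivatives in $(\eta,\nu)$ up to order three are bounded by $Ce^{Cy}$ for some $C$.

Condition (C1) makes $\rho$ free of the normalizing constant. Condition (C2) permits differentiation under expectations, since CMP tails decay faster than any exponential. Apart from this, $h_y$ may depend on $y$ in any way. The estimator minimizes $\sum_i\rho(y_i,p_{\eta_i,\nu})$.

Whenever the sums converge absolutely,
$$\sum_y\xi(y)\rho(y,p)=-\sum_y\nabla h_y(p_{[y]})^\top\xi_{[y]}.\tag{2.1}$$
For CMP laws $p$ and $q$, the population objective function is therefore
$$D(q,p)=\mathbb E_q\{\rho(Y,p)-\rho(Y,q)\}=\sum_y\big\{h_y(q_{[y]})-\nabla h_y(p_{[y]})^\top q_{[y]}\big\},\tag{2.2}$$
and each term is nonnegative.

This form is forced by term-by-term tractability. Suppose that a discrepancy between two windows is nonnegative, vanishes at $p=q$, and is linear in $q$ apart from a term free of $p$. Writing it as $h(q)-l(p)^\top q$, we see that $h(q)=\max_p l(p)^\top q$ is convex and homogeneous.

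**Example 2.1 (Generalized score matching).** The choice $h_y=p_0^2/(p_0+p_1)$ gives the loss of Xu et al. (2022). It equals $t_y^2+t_{y-1}^2-2t_y$, where $t_y=p(y)/\{p(y)+p(y+1)\}$ and $t_{-1}=0$.

**Example 2.2 (Discrete Fisher divergence).** The choice $h_y=p_0^2/p_1$ gives the loss of Matsubara et al. (2024).

**Example 2.3 (Weighted logarithmic loss).** Let $k(0)=0$ and $k(y)>0$ for $y\ge1$. The choice $h_y=k(y+1)\,p_1\log(p_1/p_0)$ gives, up to a term free of the parameters,
$$\rho(y,p_{\eta,\nu})=k(y+1)\frac{e^\eta}{(y+1)^\nu}-k(y)(\eta-\nu\log y),\tag{2.3}$$
where the last term is zero at $y=0$. This is a pair scoring rule in the sense of Dawid et al. (2012), and it is convex in $\boldsymbol\theta$.

## 3 Efficiency of Matching Losses

### 3.1 Worst-case variance inflation

A *design* consists of finitely many covariate vectors, spanning the covariate space, with positive limiting proportions. Let $\mathbf A$, $\mathbf B$ and $\mathbf F$ be the design averages of the expected Hessian of $\rho$ in $\boldsymbol\theta$, the covariance of its gradient, and the Fisher information. If $\mathbf A$ is nonsingular, standard M-estimation theory (van der Vaart, 1998, Chapter 5) gives consistent local minimizers with asymptotic covariance $\mathbf A^{-1}\mathbf B\mathbf A^{-1}$. For $0<\epsilon\le1$, define
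$$\mathcal R(\rho,\epsilon)=\sup\frac{\mathbf c^\top\mathbf A^{-1}\mathbf B\mathbf A^{-1}\mathbf c}{\mathbf c^\top\mathbf F^{-1}\mathbf c}.$$
The supremum is over all designs, all $\boldsymbol\beta$, all $\nu\in[\epsilon,1]$ and all $\mathbf c\ne\mathbf 0$. The ratio is taken to be infinite if $\mathbf A$ is singular. Thus $\mathcal R$ is the worst factor by which the sample must grow to match maximum likelihood.

For a single observation, let a dot denote differentiation along a direction $(\dot\eta,\dot\nu)\neq(0,0)$, and put
$$a=\mathbb E\ddot\rho,\qquad b=\mathbb E\dot\rho^2,\qquad v=\mathbb E(\dot p/p)^2.$$
By (2.2), $\mathbb E\dot\rho=0$. Differentiating this identity and using (2.1) gives
$$a=-\mathbb E(\dot\rho\,\dot p/p)=\sum_y\dot p_{[y]}^\top\nabla^2h_y(p_{[y]})\,\dot p_{[y]}\ge0,\qquad a^2\le bv.\tag{3.1}$$

**Proposition 1.** *(a) Suppose that $\mathcal R(\rho,\epsilon)<\infty$. Then, in the direction $(1,0)$ and for each $\nu\in[\epsilon,1]$, we have $a>0$ and*
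$$\sup_\eta(b/a)\,\sup_\eta(v/a)\le4\mathcal R(\rho,\epsilon).$$
*(b) Suppose that $b\le K_1(\nu)a$ and $v\le K_2(\nu)a$ for all $\eta$ and all directions. Then $\mathcal R(\rho,\epsilon)\le\sup_{\nu\in[\epsilon,1]}K_1(\nu)K_2(\nu)$.*

In the direction $(1,0)$, Example 2.1 has
$$a=2\sum_y\{p(y)+p(y+1)\}\,t_y^2(1-t_y)^2\le1/4.$$
At $\nu=1$, Example 2.2 has $a=2(1+e^{-\eta})$, and the information is $v=e^\eta$. Hence $\mathcal R=\infty$ for both losses, even when $\epsilon=1$.

### 3.2 Lower bounds for all matching losses

In this subsection the direction is $(1,0)$, and $w=a/v$. The quantity $w$ is the weight that the loss gives to an observation, relative to the likelihood. The first result, which comes from small means, ties together the weights at different dispersions.

**Proposition 2.** *If $\mathcal R(\rho,\epsilon)<\infty$, then $\inf_\eta w(\eta,\nu)\le\sup_\eta w(\eta,\nu')$ for all $\nu,\nu'\in[\epsilon,1]$.*

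The second result concerns large means. Fix a smooth probability density $\omega$ with compact support in $(1,2)$, and let
$$w_*(\nu)=\lim_{N\to\infty}\int w(\nu\log(Ns),\nu)\,\omega(s)\,ds.$$
Define $b_*(\nu)$ in the same way from $b/v$. Limits in $N$ are taken along a fixed nonprincipal ultrafilter, so that all bounded sequences converge.

**Proposition 3.** *Let $\rho$ be a matching loss of range $m$ with $b\le v$ for all $\eta$ and all $\nu\in[\epsilon,1]$. There are constants $C$ and $c_0\in(0,1)$, depending only on $m$, and a function $G:(0,\infty)\to[-C,C]$ with the following properties. If $\epsilon\le\delta^2\le c_0$, then*
$$|w_*(\delta^2)-G(\delta)|\le C\delta^2.\tag{3.2}$$
*If $\max(\epsilon,4\delta^2)\le\nu\le\min(c_0,\delta)$, then*
$$\big|G(\delta)-\tfrac14G(2\delta)\big|\le C\Big\{b_*(\nu)^{1/2}\frac{\delta^{5/2}}{\nu^{5/4}}+\frac{\delta^3}{\nu}+\nu\Big\}.\tag{3.3}$$
*For $m=1$, the last term in (3.3) and the restriction $\nu\le\delta$ may be dropped.*

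These inequalities bound the weight at a small dispersion by the noise at a larger one. Balancing the terms in (3.3) leads to the numbers
$$\gamma=\frac{9-\sqrt{41}}2=1.298\ldots,\qquad \alpha=\frac5{20-4\gamma}=\frac{\sqrt{41}-1}{16}=0.337\ldots,$$
where $\gamma^2-9\gamma+10=0$.

**Theorem 1.** *For each $m$ there is $c_m>0$ such that, for all $0<\epsilon\le1$ and every matching loss of range $m$ satisfying (C1) and (C2),*
$$\mathcal R(\rho,\epsilon)\ge\begin{cases}c_1\,\epsilon^{-1/2},&m=1,\\ c_m\,\epsilon^{-\alpha},&m\ge2.\end{cases}$$

The loss may be chosen with knowledge of $\epsilon$. The proof uses only designs with two strata and a balanced binary treatment, and the inflated variance is that of the treatment coefficient.

### 3.3 Losses that attain the bounds

Write $x=y+1$. Both constructions use a weight
$$\kappa(x)=\{R^{-1}+W(x^{-1/2})\}^{-1},$$
with different choices of the number $R$ and the function $W$.

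*Range one.* Take $R=\epsilon^{-1/2}$ and $W(s)=s^2$. Let $\rho^{(1)}$ be the loss (2.3) with
$$k(x)=x\kappa(x)=\frac{x^2}{1+\sqrt\epsilon\,x}.$$

*Range two.* Take $R=\epsilon^{-\alpha}$ and $\gamma'=10/\sqrt{41}$, and define $s_1$ by $s_1^{\gamma'-\gamma}=R^2\epsilon^{\gamma'/2}$. Put
$$W(s)=s^2+s^{\gamma'}(s+s_1)^{\gamma-\gamma'},\qquad \phi(x,u,z)=\Big\{W\big(\sqrt{u^2+\epsilon+1/x}\big)^4+z^4\Big\}^{1/4}.$$
Let $\rho^{(2)}$ be generated by
$$h_y=x\,p_1\log\frac{p_1}{p_0}+\kappa(x)\,p_0\,\phi\Big(x,\ \sqrt x\,\frac{p_1-p_0}{p_0},\ x\,\frac{p_2-2p_1+p_0}{p_0}\Big).\tag{3.4}$$

The two losses use at most three and five unnormalized probabilities per observation, respectively.

**Theorem 2.** *The losses $\rho^{(1)}$ and $\rho^{(2)}$ satisfy (C1) and (C2). There is an absolute constant $C$ such that, for all $0<\epsilon\le1$,*
$$\mathcal R(\rho^{(1)},\epsilon)\le C\epsilon^{-1/2},\qquad \mathcal R(\rho^{(2)},\epsilon)\le C\epsilon^{-\alpha}.$$

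A loss of range two is also a loss of every larger range, so the two theorems combine as follows.

**Corollary 1.** *Over matching losses of range $m$, with constants depending only on $m$,*
$$\inf_\rho\mathcal R(\rho,\epsilon)\asymp\begin{cases}\epsilon^{-1/2},&m=1,\\ \epsilon^{-(\sqrt{41}-1)/16},&m\ge2.\end{cases}$$

## 4 Conclusion

We have found the best worst-case order of variance inflation for matching losses of each fixed range in overdispersed CMP regression. A suitable nearest-neighbour loss makes the inflation finite for each $\epsilon$. Second differences reduce its order, and no further fixed widening of the window changes that order.

The supremum includes arbitrarily small and large means, and we have not optimized the constants. The results therefore do not say that generalized score matching is poor for a particular data set. The lower bound concerns one loss, fixed in advance and applied to every observation. It does not cover weights that depend on covariates or a pilot fit, general estimating equations, or local proper scores that have no decomposition into convex terms.

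## Appendix

### Proof of Proposition 1

(a) Fix $\eta_0,\eta_1$ and $\nu$. Use the covariates $(1,j,\pm1)^\top$, $j\in\{0,1\}$, each with proportion $\pi_j/2$, and take $\boldsymbol\beta=(\eta_0,\eta_1-\eta_0,0)^\top$. By symmetry, the third coordinate is orthogonal to all others, including $\nu$, in $\mathbf A$, $\mathbf B$ and $\mathbf F$. Its variance ratio is
$$\frac{(\pi_0v_0+\pi_1v_1)(\pi_0b_0+\pi_1b_1)}{(\pi_0a_0+\pi_1a_1)^2}.$$
Taking $\eta_0=\eta_1$ shows that $a>0$, since $\mathbf A$ is nonsingular. Taking $\pi_j\propto1/a_j$ makes the ratio at least $(v_0/a_0)(b_1/a_1)/4$.

(b) Averaging over the design gives $\mathbf B\preceq K_1\mathbf A$ and $\mathbf F\preceq K_2\mathbf A$. Since $\mathbf F$ is positive definite, so is $\mathbf A$, and $\mathbf A^{-1}\mathbf B\mathbf A^{-1}\preceq K_1\mathbf A^{-1}\preceq K_1K_2\mathbf F^{-1}$. ∎

### Proof of Proposition 2

Put $\psi=-\partial_\eta\rho$, and let $\lambda=e^\eta\le e^{-1}$. Constants in this proof may depend on $\rho,\nu,\nu'$. By Proposition 1(a) and (3.1), $w$ and $b/v$ are bounded in $\eta$. Since $v=\lambda+O(\lambda^2)$, we have $b=O(\lambda)$, and so
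$$|\psi(y)|\le\{b/p(y)\}^{1/2}\le C\lambda^{(1-y)/2}(y!)^{\nu/2}.$$
Applying the Cauchy–Schwarz inequality to the terms $y\ge1$ in $\mathbb E\psi=0$ gives $\psi(0)=O(\lambda)$. Applying it to the terms $y\ge2$ in $a=\mathbb E(Y\psi)$ gives $\psi(1)=w+O(\lambda^{1/2})$.

Let $J_\nu(\eta)=\int_\eta^{-1}w(s,\nu)\,ds$. Integrate the preceding estimates in $\eta$, and use (C2) at $\eta=-1$. For some constant $k_\nu$ we obtain
$$\rho(0,p_{\eta,\nu})=k_\nu+O(\lambda),\qquad\rho(1,p_{\eta,\nu})=J_\nu(\eta)+O(1),$$
$$|\rho(y,p_{\eta,\nu})|\le Ce^{Cy}+C\lambda^{(1-y)/2}(y!)^{\nu/2}\qquad(y\ge2).$$
If $\nu\le2\nu'$, summation gives
$$\mathbb E_{\eta,\nu'}\,\rho(Y,p_{\eta,\nu})=k_\nu+\lambda J_\nu(\eta)+O(\lambda).$$
For $\nu/\nu'\in[1/2,2]$, the inequality $D\ge0$, used in both orders, now yields
$$k_\nu-k_{\nu'}+\lambda\{J_\nu(\eta)-J_{\nu'}(\eta)\}=O(\lambda).$$
Letting $\lambda\to0$ shows that $k_\nu=k_{\nu'}$, and hence $J_\nu-J_{\nu'}$ is bounded. A finite chain of dispersions extends this to all $\nu,\nu'\in[\epsilon,1]$. Divide by $|\eta|$ and let $\eta\to-\infty$. ∎

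### Proof of Proposition 3

Constants depend only on $m$. Terms $o(1)$ refer to $N\to\infty$ with $\nu$ fixed. Let $\varphi_\nu$ be the centred normal density of variance $\nu$, and put $\varphi=\varphi_1$ and $\psi=-\partial_\eta\rho$.

*Part I: local coordinates.* For $y\ge1$, let $L_y\xi=(y^{k/2}\Delta^k\xi(y))_{k=0}^m$, where $\Delta$ is the forward difference. Define $H_y$ by $H_y(L_y\xi)=h_y(\xi_{[y]})$. It is convex and homogeneous on an open convex cone. Introduce $\mu$ and $u$ by
$$\eta=\nu\log\mu=\nu\log y+u/\sqrt y,$$
and let $\mathbf z_y(u,\nu)=L_yp_{\eta,\nu}/p_{\eta,\nu}(y)$.

Extend $p_{\eta,\nu}$ to real arguments by the gamma function. By Stirling's expansion, $p_{\eta,\nu}(y+s\sqrt y)/p_{\eta,\nu}(y)\to e^{us-\nu s^2/2}$ as $y\to\infty$, locally uniformly with all derivatives in $(s,u)$. Therefore $\mathbf z_y$ and $\partial_u\mathbf z_y$ converge locally uniformly to $\mathbf z$ and $\partial_u\mathbf z$, where
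$$z_k(u,\nu)=\partial_s^ke^{us-\nu s^2/2}\big|_{s=0}.$$
We have $z_0=1$ and $z_1=u$. For $k\ge2$, near the origin, $z_k=O(u^2+\nu)$ and $\partial_uz_k=O(|u|+\nu)$. The functions $z_k(\cdot,1)$ are the Hermite polynomials.

The law $p_{\nu\log\mu,\nu}$ is proportional to the $\nu$th power of a Poisson law with mean $\mu$. Stirling's formula and log-concavity show that $U=\nu(\mu-Y)/\sqrt\mu$ converges to the density $\varphi_\nu$, in the local sense and with all moments. Thus $v=\{1+o(1)\}\mu/\nu$. Also, for fixed $y$,
$$p_{\nu\log\mu,\nu}(y)\,d\mu=\{1+o(1)\}\,\varphi_\nu(u)\,du,\tag{A.1}$$
uniformly for $y\asymp N$ and bounded $u$.

*Part II: a Lipschitz bound from the Poisson case.* Let $\mathbf e=(1,0,\dots,0)^\top$ and
$$\mathbf M=\int_{-L}^L\mathbf z(u,1)\mathbf z(u,1)^\top\varphi(u)\,du=\operatorname{diag}(k!)+O(L^{2m}e^{-L^2/2}).$$
Fix $L=L(m)$ so large that $\mathbf z(u,1)^\top\mathbf M^{-1}\mathbf e\in[3/4,5/4]$ for $|u|\le L$.

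Let $\mu,\mu'\in[N/2,3N]$ satisfy $|\log(\mu/\mu')|\le2L/\sqrt N$. For $e^\eta$ between them, the Cauchy–Schwarz inequality and $b\le v=e^\eta$ give
$$\big|\mathbb E_{\log\mu',1}\,\psi(Y;\eta,1)\big|\le b^{1/2}\exp\{(\mu'-e^\eta)^2/(2e^\eta)\}\le C\sqrt N.$$
Integration in $\eta$ shows that $D(p_{\log\mu',1},p_{\log\mu,1})\le C$. The $y$th term of this divergence in (2.2) is $p_{\log\mu',1}(y)\,d_y(u',u)$, where
$$d_y(u',u)=H_y(\mathbf z_y(u',1))-\nabla H_y(\mathbf z_y(u,1))^\top\mathbf z_y(u',1)\ge0.$$
Now integrate over the pairs $(\mu,\mu')$, a set of area $O(N^{3/2})$. For $y\in[N,2N]$ and $|u|,|u'|\le L$, we have $p_{\log\mu',1}(y)\,d\mu\,d\mu'\ge c\sqrt N\,du\,du'$. Hence
$$\sum_{y=N}^{2N}\int_{-L}^L\int_{-L}^Ld_y(u',u)\,du'\,du\le CN.$$
We may therefore choose points $u_y$ so that $e_y=\int_{-L}^Ld_y(u',u_y)\,du'$ satisfies $\sum_{y=N}^{2N}e_y\le CN$.

For $N\le y\le2N$, subtract from $H_y$ its tangent linear function at $\mathbf z_y(u_y,1)$. This changes $\rho$ by a function of $y$ alone, so $\psi$ is unchanged. We now have $H_y\ge0$ and $\int_{-L}^LH_y(\mathbf z_y(u,1))\,du=e_y$.

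Define $\mathbf M_y$ like $\mathbf M$, with $\mathbf z_y$ in place of $\mathbf z$. Every vector $\mathbf k$ can be written as
$$\mathbf k=\int_{-L}^L\mathbf z_y(u,1)\,\pi(u)\,du,\qquad\pi(u)=\varphi(u)\,\mathbf z_y(u,1)^\top\mathbf M_y^{-1}\mathbf k.$$
There is $r_0=r_0(m)>0$ such that $0<\pi<1$ whenever $y$ is large and $\|\mathbf k-\mathbf e\|\le2r_0$. Such a $\mathbf k$ lies in the domain of $H_y$, and convexity and homogeneity give $0\le H_y(\mathbf k)\le e_y$. Consequently,
$$\|\nabla H_y(\mathbf k)\|\le e_y/r_0\qquad\text{for }\|\mathbf k-\mathbf e\|\le r_0.\tag{A.2}$$

*Part III: passage to the limit.* Choose $c_0\in(0,1)$ so that $\|\mathbf z(u,\nu)-\mathbf e\|\le r_0/2$ for $u\in I=[-c_0,c_0]$ and $0\le\nu\le c_0$. Write $\langle\cdot\rangle=N^{-1}\sum_y\omega(y/N)(\cdot)$. By (A.2), $\langle H_y\rangle$ converges uniformly on the ball of radius $r_0$ to a $C$-Lipschitz function $H$.

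Fix $\nu\in[\epsilon,c_0]$. Let $\mathbf g=(g_0,\dots,g_m)^\top$ be the weak-$*$ limit of $\langle\nabla H_y(\mathbf z_y(u,\nu))\rangle$ in $L^\infty(I)$, and put $f(u)=H(\mathbf z(u,\nu))$. Then $\|\mathbf g\|\le C$. Euler's identity and the chain rule pass to the limit and give $f=\mathbf g^\top\mathbf z$ and $f'=\mathbf g^\top\partial_u\mathbf z$ almost everywhere.

Let $F(u)=H(\mathbf z(u,0))-H(\mathbf e)$ on $I$, and $F=0$ elsewhere. This function does not depend on $\nu$, and $|F(u)|\le C|u|$. By Part I,
$$g_1=f'+O(|u|+\nu),\qquad g_0=f-uf'+O(u^2+\nu),\qquad f=F+H(\mathbf e)+O(\nu).\tag{A.3}$$
All three errors vanish if $m=1$.

Next put $\Psi_N(u)=\langle y^{-1/2}\psi(y;\nu\log y+u/\sqrt y,\nu)\rangle$. Apply Jensen's inequality and (A.1), noting that $\omega(y/N)=\omega(\mu/N)+o(1)$ and $b\le v$. This shows that $\Psi_N$ is bounded in $L^2(I)$ and that its weak limit satisfies
$$\int_I\Psi^2\varphi_\nu\,du\le b_*(\nu)/\nu.\tag{A.4}$$

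Fix a smooth function $\zeta$ with values in $[0,1]$, supported in the interior of $I$ and equal to one near zero. By (3.1), $w=-\{1+o(1)\}\mu^{-1/2}\mathbb E(\psi U)$. Split this expectation using $\zeta(U)$ and $1-\zeta(U)$, and average over $\mu$. The first part converges by (A.1). By the Cauchy–Schwarz inequality, the limit of the second is at most $\nu^{-1/2}\{\int u^2(1-\zeta)^2\varphi_\nu\}^{1/2}\le C\nu$ in absolute value. Thus
$$w_*(\nu)=-\int\Psi\,u\,\zeta\,\varphi_\nu\,du+O(\nu).\tag{A.5}$$

*Part IV: summation by parts.* Let $\chi$ be smooth and supported in the interior of $I$. Put
$$\xi_\eta(y)=N^{-1}\omega(y/N)\sqrt y\;\chi'\big(\sqrt y\,(\eta-\nu\log y)\big).$$
Since $y^{-1/2}\psi=-\partial_u\rho$, integration by parts and (2.1) give
$$\int\Psi_N\chi\,du=\int\sum_y\xi_\eta(y)\rho(y,p_{\eta,\nu})\,d\eta=-\int\sum_y\nabla H_y(\mathbf z_y)^\top L_y\xi_\eta\,d\eta.$$
For fixed $\eta$ and bounded $u$, we have $\partial_yu=-\nu y^{-1/2}+O(y^{-1})$ and $\partial_y^ju=O(y^{1/2-j})$ for $j\ge2$. Hence, uniformly,
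$$y^{k/2}\Delta^k\xi_\eta(y)=N^{-1}\sqrt y\,\big\{\omega(y/N)(-\nu)^k\chi^{(k+1)}(u)+o(1)\big\}.$$
For large $N$, the left side vanishes unless $y\in[N,2N]$ and $u\in I$. Controlling the error by (A.2), we obtain
$$\int\Psi\chi\,du=-\sum_{k=0}^m(-\nu)^k\int g_k\,\chi^{(k+1)}\,du.$$

Take $\chi(u)=\chi_0(u/\delta)\zeta(u)$, where $\chi_0$ is a fixed Schwartz function and $\delta\le1$. Then $\int|u|^j|\chi^{(k+1)}|\le C\delta^{j-k}$. Substitute (A.3) and use
$$-\int(f-uf')\chi'+\nu\int f'\chi''=-\int f\,(u\chi+\nu\chi')''.$$
For $m\ge2$, the errors total $O\{\delta^2+\nu+\nu^2/\delta+\sum_{k=2}^m(\nu/\delta)^k\}$. So, for $\nu\le\delta$,
$$\int\Psi\chi\,du=-\int F\,(u\chi+\nu\chi')''\,du+O(\delta^2+\nu^2/\delta^2).\tag{A.6}$$
If $m=1$, this holds without the error and without the restriction $\nu\le\delta$.

*Part V: two test functions.* Define $G(\delta)=\int F(\delta s)\varphi''(s)\,ds$, so that $|G|\le C$. Removing the cutoff $\zeta$ from the integral against $F$ in (A.6) changes it by $O(\delta^j)$ for every $j$.

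First take $\nu=\delta^2$ and $\chi_0(s)=s\varphi(s)$. Then $\chi=u\zeta\varphi_\nu$, and without the cutoff $u\chi+\nu\chi'=\nu\varphi_\nu$. Equations (A.5) and (A.6) give (3.2).

Next take $\chi_0(s)=\int_{s/2}^s\varphi$. Then $\chi_0'''(s)=\varphi''(s)-\varphi''(s/2)/8$, so
$$\nu\int F\chi'''=\nu\delta^{-2}\{G(\delta)-\tfrac14G(2\delta)\}+O(\delta),\qquad\int F\,(u\chi)''=O(\delta).$$
Also $|\chi_0(s)|\le e^{-s^2/8}$. For $\nu\ge4\delta^2$, inequality (A.4) therefore gives
$$\Big|\int\Psi\chi\Big|\le\Big\{\frac{b_*(\nu)}{\nu}\int\frac{\chi^2}{\varphi_\nu}\Big\}^{1/2}\le C\,b_*(\nu)^{1/2}\nu^{-1/4}\delta^{1/2}.$$
Insert these estimates in (A.6) and multiply by $\delta^2/\nu$ to obtain (3.3). ∎

### Proof of Theorem 1

We may assume that $K=4\mathcal R(\rho,\epsilon)<\infty$. Put $\underline w(\nu)=\inf_\eta w(\eta,\nu)$. Proposition 1(a) and (3.1) give $0<w\le b/a\le K\underline w(\nu)$. Proposition 2 then gives $\underline w(\nu)\le K\underline w(\nu')$ for all $\nu,\nu'\in[\epsilon,1]$.

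Multiply $\rho$ by a constant so that $\sup_\nu\underline w(\nu)=1/K$. Then $\underline w\ge K^{-2}$ and $b/v\le K\underline w(\nu)\,w\le w\le1$. Proposition 3 applies. Averaging, and using $\underline w\le w_*$, we find
$$K^{-2}\le w_*\le1,\qquad b_*\le\min(w_*,\,Kw_*^2).\tag{A.7}$$

We sum over dyadic scales, as in the usual proof of Marchaud's inequality (DeVore and Lorentz, 1993). Fix a small $\delta_0=\delta_0(m)$ for which the choices of $\nu$ below are admissible in (3.3) whenever $\sqrt\epsilon\le\delta\le\delta_0$. We may assume that $\sqrt\epsilon\le\delta_0$, because $K\ge1$. By (3.2) and telescoping,
$$w_*(\delta^2)\le C\delta^2+\sum_{j\ge0:\,2^j\delta\le\delta_0}4^{-j}\big|G(2^j\delta)-\tfrac14G(2^{j+1}\delta)\big|\qquad(\sqrt\epsilon\le\delta\le1).\tag{A.8}$$

*Part I: $m=1$.* With $\nu=c_0$, the right side of (3.3) is $O(\delta^{5/2})$. Thus (A.8) gives $K^{-2}\le w_*(\epsilon)\le C\epsilon$, as required.

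*Part II: $m\ge2$.* Let $S=\sup_{\epsilon\le\nu\le1}w_*(\nu)\nu^{-\gamma/2}$, which is finite. Use $b_*\le w_*$ and $\nu=\delta^\gamma$ in (3.3). Since $5/2+\gamma(\gamma-5)/4=\gamma<3/2$, the right side is at most $C(\sqrt S+1)\delta^\gamma$. By (A.8), $S\le C(\sqrt S+1)$, and so $S\le C$.

The other bound on $b_*$ in (A.7) now gives $b_*(\nu)\le CK\nu^\gamma$. Use (3.3) again, this time with $\nu=\delta^{4\alpha}$. We have $5/2+\alpha(2\gamma-5)=5\alpha<2$ and $1<4\alpha<3/2$. The right side is therefore at most $C(\sqrt K\delta^{5\alpha}+\delta^{4\alpha})$. By (A.7) and (A.8),
$$K^{-2}\le w_*(\epsilon)\le C\big(\sqrt K\,\epsilon^{5\alpha/2}+\epsilon^{2\alpha}\big).$$
Whichever term on the right is larger, it follows that $K\ge c\,\epsilon^{-\alpha}$. ∎

### Proof of Theorem 2

All constants in this proof are absolute, and $\nu\in[\epsilon,1]$.

*Part I: properties of the losses.* For both choices of $W$, the function $W(s)/s$ is increasing and $W(s)/s^2$ is nonincreasing. Moreover,
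$$W(s)\ge s^2,\qquad W(1)\le2,\qquad|W^{(j)}|\le C_jW/s^j,\qquad W''\ge cW/s^2.$$
To check the last inequality, let $V=s^{\gamma'}(s+s_1)^{\gamma-\gamma'}$. Its logarithmic slope $\iota=sV'/V$ lies in $[\gamma,\gamma']\subset(1,2)$, and
$$s^2V''/V=\iota(\iota-1)+s\iota'\ge\gamma(\gamma-1)-(\gamma'-\gamma)/4>0.3.$$
It follows that $\kappa$ is increasing, $\kappa(x)/x$ is decreasing, $1/3\le\kappa(x)\le x$ and $|(x\partial_x)^j\kappa|\le C_j\kappa$ for $x\geq1$.

Put $s=(u^2+\epsilon+1/x)^{1/2}$. Then
$$\partial_u^2\{W(s)\}=W''(s)\frac{u^2}{s^2}+\frac{W'(s)}s\Big(1-\frac{u^2}{s^2}\Big)\ge c\,\frac{W(s)}{s^2}.$$
Since $\phi$ is the $\ell^4$ norm of $(W(s),z)$, its Hessian in $(u,z)$ satisfies
$$(\dot u,\dot z)\,\nabla^2\phi\,(\dot u,\dot z)^\top\ge c\,\{W(s)/\phi\}^3\,W(s)s^{-2}\,\dot u^2.\tag{A.9}$$
The perspective of a convex function is convex, so (C1) holds. The quantities in (C2) grow at most polynomially in $y$.

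Define $r=W^{-1}(\phi)$, so that $|u|\le s\le r$, $|z|\le\phi$ and $r^2\le\phi$. For $i+l\le4$,
$$|(x\partial_x)^l\partial_u^i\,W(s)^4|\le CW(s)^4s^{-i}\le C\phi^4r^{-i}.$$
Also $|\partial_z^jz^4|\le C\phi^{4-j}$. The chain rule for the fourth root now gives
$$|(x\partial_x)^l\partial_u^i\partial_z^j\phi|\le C\phi^{1-j}r^{-i}\qquad(i+j+l\le4).\tag{A.10}$$

Along the model, put $\ell(x)=\eta-\nu\log x$ for real $x\ge1$. At integers, $e^{\ell(x)}=p(x)/p(x-1)$. The arguments of $\phi$ in (3.4) are
$$u=\sqrt x\,(e^\ell-1),\qquad z=u^2-e^{2\ell}\vartheta,\qquad\vartheta=\nu\int_0^1(1+\xi/x)^{-\nu-1}d\xi\in[\nu/4,\nu].$$
A logarithmic term (2.3) contributes $\sum_{x\ge1}p(x)k(x)\dot\ell(x)^2$ to $a$. By (3.1), the second term of (3.4) contributes the sum over $x$ of $p(x-1)\kappa(x)$ times the left side of (A.9).

*Part II: the case $\eta\le-1$.* Let $\lambda=e^\eta$ and $Q=\lambda\dot\eta^2+\lambda^2\dot\nu^2$. We have $p(y)\le\lambda^y$, $p(1)\ge c\lambda$ and $p(2)\ge c\lambda^2$. Hence $v\le\mathbb E(\dot\eta Y-\dot\nu\log Y!)^2\le CQ$. The logarithmic term gives
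$$a\ge c\{\lambda\dot\eta^2+\lambda^2(\dot\eta-\dot\nu\log2)^2\}\ge cQ.$$

The ratios $p(y+1)/p(y)$ and $p(y+2)/p(y)$ lie in $(0,1)$, and $\phi\ge r^2\ge1/x$. By (A.10), $|\dot\rho(y)|\le Cx^C(|\dot\eta|+|\dot\nu|)$. Further, $\rho(0,p)$ is a uniformly Lipschitz function of $\lambda$ and $\lambda^22^{-\nu}$. Similarly, $\rho(1,p)+k(1)\eta$ is a uniformly Lipschitz function of ratios whose parameter derivatives are $O(\lambda)$. Thus
$$|\dot\rho(0)|\le C(\lambda|\dot\eta|+\lambda^2|\dot\nu|),\qquad|\dot\rho(1)|\le C(|\dot\eta|+\lambda|\dot\nu|).$$
It follows that $b\le CQ$. Therefore $b/a\le C$ and $v/a\le C$ in this case.

*Part III: scales for $\eta\ge-1$.* For the rest of the proof, define $\mu\ge1$ by $\eta=\nu\log\mu-1/\mu$, and put
$$t=(\nu+1/\mu)^{1/2},\qquad\sigma=\sqrt\mu/t=\mu/\sqrt{1+\nu\mu}\in[2^{-1/2},\mu].$$
These numbers are held fixed when differentiating. From $\ell(x)=-1/\mu-\nu\log(x/\mu)$ and $\nu\sigma^2\le\mu$ we obtain four bounds:

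- $\sigma\ell\ge-1$ for $x\le\mu$;
- $\sigma\ell\ge1$ for $1\le x\le\mu-2\sigma$, a range that is empty unless $\nu\mu>3$;
- $-6\le\sigma\ell\le0$ for $\mu\le x\le\mu+5\sigma$;
- $\sigma\ell\le-1/2$ for $x\ge\mu+\sigma$.

Let $J$ be the set of integers in $[\mu+\sigma,\mu+5\sigma]$. Multiplying successive ratios and normalizing gives
$$p(x-1)\le C\sigma^{-1}e^{-|x-\mu|/(2\sigma)}\quad(x\ge1),\qquad p(x-1)\ge c/\sigma\quad(x\in J).\tag{A.11}$$

Let
$$\Xi(x)=1+\{|x-\mu|+\mu|\log(x/\mu)|\}/\sigma,$$
and write $A\lesssim B$ to mean $A\le C\,\Xi(x)^CB$. For $x\ge\mu/2$ we have $\Xi\le C(1+|x-\mu|/\sigma)$. For $x<\mu/2$ we have $\mu/(2\sigma)\le\Xi\le C(\mu/\sigma)\log(\mu/x)$. Since $\sum_{x<\mu/2}\log^j(\mu/x)\le C_j\mu$, the bound (A.11) gives
$$\mathbb E\,\Xi(Y+1)^j\le C_j,\qquad p(x-1)\,\Xi(x)^j\le C_j/\sigma\quad(x\ge\mu/2).\tag{A.12}$$
The same two cases show that $\Xi(x')\le C\Xi(x)$ for $\max(1,x-2)\le x'\le x$.

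Normalize the direction by $\sigma^2\dot\ell(\mu)^2+\dot\nu^2/t^4=1$, and put $\tau=\nu+1/x$. Then $|\dot\nu|$ and $1/\sigma$ are at most $t^2=\mu/\sigma^2$, and
$$x\lesssim\mu,\qquad|\ell|+|\dot\ell|\lesssim1/\sigma,\qquad\sqrt x/\sigma\lesssim t\lesssim\sqrt\tau,\qquad e^\ell\lesssim1,\qquad\mu/\sigma\lesssim\sqrt{\tau x}.\tag{A.13}$$
The first three relations follow from the definition of $\Xi$. The last two are immediate for $x\ge\mu/2$. For $x<\mu/2$, they follow from $1+\nu\mu=(\mu/\sigma)^2\lesssim1$ and $e^\ell\le\mu^\nu\le C(1+\nu\mu)$. We also have $\kappa(x)\lesssim\kappa(\mu)$.

Put $\delta=t$ for $\rho^{(1)}$, and $\delta=\max\{(\epsilon+1/\mu)^{1/2},W^{-1}(\nu)\}$ for $\rho^{(2)}$. In both cases $\mu^{-1/2}\le\delta\le t$. We shall prove that
$$v\le C,\qquad a\ge c\,\kappa(\mu)W(t),\qquad b\le C\kappa(\mu)^2W(\delta)^2(t/\delta)^5.\tag{A.14}$$

*Part IV: the bounds on $v$ and $a$.* The likelihood score equals $T(y)=\sum_{j=1}^y\dot\ell(j)$ up to a constant. By (A.13), $|T(y)-T(\lfloor\mu\rfloor)|\lesssim1$. Hence $v\le C$ by (A.12).

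On $J$ we have $x\asymp\mu$, $e^\ell\asymp1$, $|u|\asymp s\asymp t$ and $|z|\le Ct^2$. In particular, $\phi\asymp W(s)\asymp W(t)$. Since $\dot u=\sqrt xe^\ell\dot\ell$, the formulas for $a$ in Part I give, for both losses,
$$a\ge c\,\kappa(\mu)W(t)\,\sigma^{-1}\sum_{x\in J}\{\sigma\dot\ell(x)\}^2.$$
Here $\sigma\dot\ell(x)$ is an affine function of $(\mu/\sigma)\log(x/\mu)$ whose coefficient vector has length one. As $x$ runs through $J$, this argument takes at least $\max(2,2\sigma)$ values in $[0,5]$, spaced at least $1/(6\sigma)$ apart. Their empirical variance is bounded below, so the sum is at least $c\sigma$. This proves the bound on $a$.

*Part V: the bound on $b$.* For a logarithmic term,
$$\dot\rho(y)=k(x)(e^{\ell(x)}-1)\dot\ell(x)+(k\dot\ell)(x)-(k\dot\ell)(x-1),$$
where the last term is absent at $x=1$. By (A.13) and the mean value theorem, its absolute value is $\lesssim\kappa(\mu)t^2$ for both $k=x\kappa$ and $k=x$. Its second moment is at most $C\kappa(\mu)^2t^4$. This is within the bound in (A.14), because $W(\delta)\ge\delta^2$ and $\delta\le t$.

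It remains to treat the second term of (3.4). Its contribution to $-\rho(y,p)$ is
$$G_0(x)-\{G_1(x)-G_1(x-1)\}+\{G_2(x)-2G_2(x-1)+G_2(x-2)\},\tag{A.15}$$
where
$$G_0=\kappa\,(\phi-u\phi_u-z\phi_z),\qquad G_1=\kappa\sqrt x\,\phi_u,\qquad G_2=\kappa\,x\,\phi_z,$$
and terms with a nonpositive argument are zero.

We have $\phi\ge u^2+1/x$ and $2\phi\ge u^2-z\ge e^{2\ell}\nu/4$. If $e^\ell<1/2$, then $u^2\ge1/4$. Hence $\phi\ge c\tau$ in all cases. Since $W$ is superadditive and $\phi\le W(s)+W(|z|^{1/2})$, we also have $r\le s+|z|^{1/2}\lesssim\sqrt\tau$.

Let $\mathcal D=x\,d/dx$ be the total derivative along the model, and put
$$\Omega=\tau\sqrt x/r,\qquad\Lambda=\sqrt x/(\sigma r).$$
By (A.13), $1\le\mu/\sigma\lesssim\Omega$, and so $t^2\lesssim\Omega/\sigma=\tau\Lambda\le C\phi\Lambda$. We claim that, for $0\le j\le2$,
$$|\mathcal D^ju|\lesssim r\Omega^j,\quad|\mathcal D^jz|\lesssim\phi\Omega^j,\quad|\mathcal D^j\dot u|\lesssim r\Lambda\Omega^j,\quad|\mathcal D^j\dot z|\lesssim\phi\Lambda\Omega^j.\tag{A.16}$$
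Indeed, $|\dot u|\lesssim\sqrt x/\sigma=r\Lambda$. Since $\mathcal D\ell=-\nu$ and $\mathcal D\dot\ell=-\dot\nu$, for $j=1,2$ we have
$$|\mathcal D^ju|\lesssim|u|+\nu\sqrt x\lesssim r\Omega,\qquad|\mathcal D^j\dot u|\lesssim\sqrt x\,t^2=r\Lambda\mu/\sigma\lesssim r\Lambda\Omega.$$
For $z=u^2-e^{2\ell}\vartheta$, apply Leibniz's rule and $r^2\le\phi$ to the first term. The second term and its $\mathcal D$-derivatives are $\lesssim\nu\le C\phi$, and their dotted versions are $\lesssim t^2\lesssim\phi\Lambda$. This proves (A.16).

By (A.10), (A.16) and the chain rule, each application of $\mathcal D$ costs a factor $\Omega$, and the dot costs a factor $\Lambda$. Therefore
$$|\dot G_0|\lesssim\kappa\phi\Lambda,\qquad\Big|\frac{d\dot G_1}{dx}\Big|\lesssim\kappa\phi\Lambda\frac\tau{r^2},\qquad\Big|\frac{d^2\dot G_2}{dx^2}\Big|\lesssim\kappa\Lambda\frac{\tau^2}{r^2}.$$
Since $r^2\lesssim\tau\le C\phi$, all three quantities are $\lesssim M(x)$, where
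$$M(x)=\kappa(x)\,\frac{\tau\sqrt x}\sigma\,\frac{W(r)}{r^3}.$$
For $x\le2$, the same bound holds for $\dot G_1$ and $\dot G_2$ themselves, because $1\lesssim\Omega/x$. The dotted version of (A.15) is therefore, in absolute value,
$$\lesssim\sup\{M(x'):\max(1,x-2)\le x'\le x\}.\tag{A.17}$$

Suppose first that $x<\mu/2$. Then $\tau x\lesssim1$ and $\mu/\sigma\lesssim1$. Since $r\ge x^{-1/2}$ and $xW(x^{-1/2})$ is nondecreasing,
$$M(x)\lesssim\kappa(x)\,xW(x^{-1/2})/\sigma\lesssim\kappa(\mu)W(\mu^{-1/2})\le\kappa(\mu)W(\delta).$$
By (A.12), these counts contribute at most $C\kappa(\mu)^2W(\delta)^2$ to the second moment.

For the remaining counts, (A.17) involves only arguments that are at least $\mu/6$. For $x\ge\mu/6$ we have $\tau\le6t^2$. Also $\delta\lesssim r$, because $r\ge s$ and $W(r)\ge c\nu$. Using $|x-\mu|\le\max(x,\mu)|\log(x/\mu)|$ and $|\ell|\lesssim|e^\ell-1|$, we find
$$\frac{t|x-\mu|}\sigma=\frac{(\nu+1/\mu)|x-\mu|}{\sqrt\mu}\lesssim\sqrt\mu\,|\ell|+\mu^{-1/2}\lesssim|u|+\delta\lesssim r.$$
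Consequently,
$$M(x)\lesssim\kappa(\mu)\,t^3\,\frac{W(\delta)}{\delta^2}\,\frac1{\delta+t|x-\mu|/\sigma}.$$
We have $t/\sigma=t^2/\sqrt\mu\le2\delta$. A shift of $x$ by at most two therefore changes this bound only by a constant factor, and
$$\sum_x(\delta+t|x-\mu|/\sigma)^{-2}\le C\sigma/(t\delta).$$
By (A.12), these counts contribute at most $C\kappa(\mu)^2W(\delta)^2(t/\delta)^5$. This completes the proof of (A.14).

*Part VI: the worst case.* Put $t_0=\sqrt\nu$. By Part II, (A.14) and the definition of $\kappa$,
$$v/a\le C\big[1+\{RW(t_0)\}^{-1}\big]\tag{A.18}$$
for all $\eta$ and all directions. If $\eta\le-1$, then $b/a\le C$. The same holds if $\nu\mu\le1$, since then $\delta\asymp t\asymp\mu^{-1/2}$. Otherwise $t\asymp t_0$, and $\kappa\le R$ gives
$$b/a\le CR\,\Gamma/W(t_0),\qquad\Gamma=W(\delta)^2(t_0/\delta)^5.\tag{A.19}$$

For $\rho^{(1)}$, Proposition 1(b) now yields
$$\mathcal R\le C\sup_{R^{-2}\le\nu\le1}(1+R\nu)\{1+(R\nu)^{-1}\}\le CR.$$

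For $\rho^{(2)}$, the definitions give $s_1=R^{-1.186\ldots}$ and $\sqrt\epsilon=R^{-1.480\ldots}$, so $\sqrt\epsilon\le s_1\le1/R$. For $0<s\le1$,
$$W(s)\asymp\min\big\{s^\gamma,\ R^{-2}(s/\sqrt\epsilon)^{\gamma'}\big\},\tag{A.20}$$
and the two expressions cross at $s_1$. In particular, $W(t_0)\ge W(\sqrt\epsilon)\asymp R^{-2}$. By (A.18), (A.19) and Proposition 1(b), the bound $\mathcal R\le CR$ will follow from
$$\Gamma\le C\min\{W(t_0),\,RW(t_0)^2\}.\tag{A.21}$$
Note that $\Gamma$ increases when $\delta$ decreases. We use the identities
$$10/\gamma=9-\gamma,\qquad10/\gamma'=9-2\gamma,\qquad\epsilon^{-5/2}=R^{10-2\gamma}.$$

If $t_0\ge1/R$, then $W(t_0)\asymp t_0^\gamma$. Replace $\delta$ by $\delta_1=W^{-1}(t_0^2)$, so that $\Gamma\le t_0^9\delta_1^{-5}$. The two expressions in (A.20) give
$$\delta_1^{-5}\le Ct_0^{\gamma-9},\qquad\delta_1^{-5}\le C\epsilon^{-5/2}(Rt_0)^{2\gamma-9}=CR\,t_0^{2\gamma-9}.$$
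These are the two bounds in (A.21).

If $t_0<1/R$, replace $\delta$ by $\sqrt\epsilon$ to obtain $\Gamma\le CR^{1-2\gamma}(Rt_0)^5$. Since
$$W(t_0)\ge(Rt_0)^2W(1/R)\ge c(Rt_0)^2R^{-\gamma},$$
we get $\Gamma\le CRW(t_0)^2$. Finally, $RW(t_0)\le RW(1/R)\le W(1)\le2$, so $\Gamma\le CW(t_0)$ as well. This proves (A.21) and the theorem. ∎
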